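# Model-Checking ATL\* against Finite-State Opponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Song and Chen proposed to record each agent's abilities in the game model, so that they constrain the opponents of a coalition as well as its members. We study ATL\* over such models when every agent has either perfect recall or a finite memory of unspecified size. Strategies are deterministic, and agents observe states rather than actions. For every assignment of the two memory types, every ordering of the agents by information, and every coalition, we determine whether model-checking is decidable.

The new case is a coalition with a perfect-recall member facing a finite-state opponent. It is decidable exactly when the perfect-recall members are perfectly informed and the finite-state agents are linearly ordered by information, with those outside the coalition at least as well informed as those inside. If moreover all members have perfect recall, the problem is $(d+2)$-EXPTIME-complete, where $d$ counts the levels of imperfect information among the finite-state opponents. One blind perfect-recall agent against one finite-state opponent is already undecidable, whether that opponent is blind or sees the whole state. As a by-product, monadic second-order logic on $\omega$ is undecidable with a single quantifier over ultimately periodic sets.

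## 1 Introduction

*Multiagent systems* are commonly modeled by concurrent game structures (CGS) and specified in the logics ATL and ATL\* [Alur et al., 2002]. The formula $\langle\langle A\rangle\rangle\phi$ asks whether the coalition $A$ can guarantee the temporal goal $\phi$.

The answer depends on what agents observe and remember [Schobbens, 2004]. With imperfect information and perfect recall, model-checking is undecidable [Dima and Tiplea, 2011]. It is decidable when the members of the coalition form a *chain*, that is, when they are linearly ordered by information [Peterson and Reif, 1979; Pnueli and Rosner, 1990]. The opponents do not appear in this criterion, because the usual semantics lets them do anything.

Zhang et al. [2018] argued that opponents should be held to their abilities too, with the example of autonomous cars that have partial views and bounded memory. Their model, ACGS, offers two memory types, and neither fits such a car. (1) A perfect-recall opponent can produce every sequence of actions, so nothing is gained over the usual semantics. (2) A memoryless opponent is weaker than a real controller, so a positive verdict may be unsound. What one typically knows about another agent is that it runs *some* finite-state program on its own observations.

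We therefore study ACGS with the memory types *perfect recall* and *finite memory of unspecified size*, and we locate the decidability frontier of ATL\* exactly (Theorem 2). Suppose that the coalition has a perfect-recall member and that some opponent is finite-state. Then three conditions are necessary and sufficient.

1. The perfect-recall members have perfect information.
2. The finite-state members form a chain, and so do the finite-state opponents.
3. Every finite-state opponent is at least as well informed as every finite-state member.

For a perfect-recall coalition, the familiar criterion thus changes sides. A hierarchy inside the coalition no longer suffices, and a hierarchy among its finite-state opponents becomes necessary. In the decidable case, each level of imperfect information among those opponents costs exactly one exponential (Theorem 3).

The algorithms rest on learning: a perfectly informed coalition can test hypotheses about its opponents, provided that it only takes actions from which it can recover. The main undecidability proofs show that a blind agent, which cannot learn, must instead exploit regularities shared by all finite-state programs.

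As in ACGS, strategies are deterministic, and an agent sees the actions of others only through the states. The classification refers to this model.

## 2 Concurrent Game Structures

A CGS is a tuple $\mathcal G=(S,Ag,(Ac_i)_{i\in Ag},(\sim_i)_{i\in Ag},\Delta,\lambda)$. The sets $S$ of states, $Ag$ of agents and $Ac_i$ of actions are finite and nonempty. Each $\sim_i$ is an equivalence on $S$, the function $\Delta:S\times\prod_iAc_i\to S$ is given as a table, and $\lambda$ labels states with sets of propositions. We omit protocols, since an unavailable action can be read as a default that depends only on the agent's observation. Agent $i$ is *blind* if ${\sim_i}=S\times S$. We write $[s]_i$ for the class of $s$, $\overline A$ for $Ag\setminus A$, and $Ac_A$ for $\prod_{i\in A}Ac_i$.

**Strategies.** For a finite set $D$, a *$D$-tree* is a function from $D^*$ to a finite set. It is *regular* if a finite Moore machine computes it. A *strategy* of $i$ is an $(S/{\sim_i})$-tree $\theta$ with values in $Ac_i$. After the history $s_0\ldots s_n$ it prescribes $\theta([s_1]_i\ldots[s_n]_i)$. The first observation can be omitted because strategies are chosen after $s_0$ is fixed. A strategy is *finite-state* if it is regular. There are countably many such strategies.

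Three operations are available to any agent, whatever its information.

- The *residual* $\theta/h$ is the continuation of $\theta$ after the history $h$. It is finite-state if $\theta$ is.
- An agent can *replay* a fixed infinite sequence of actions. This is finite-state iff the sequence is ultimately periodic.
- An agent can *splice*: it plays a fixed finite sequence and then starts $\theta$. This is finite-state if $\theta$ is.

**Outcomes.** A *collective strategy* $\xi_A$ gives a strategy to each agent of $A$. A state $s$ and collective strategies $\xi_A,\xi_{\overline A}$ determine an infinite path $\mathtt{play}(s,\xi_A,\xi_{\overline A})$.

## 3 Alternating-Time Temporal Logics

The state formulae $\varphi$ and path formulae $\phi$ of ATL\* are

$$\varphi::=q\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle\langle A\rangle\rangle\phi,\qquad \phi::=\varphi\mid\neg\phi\mid\phi\wedge\phi\mid\mathbf X\phi\mid\phi\,\mathbf U\,\phi .$$

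The Boolean and temporal operators, including the derived $\mathbf F$ and $\mathbf G$, have their usual meaning. A formula $\langle\langle A\rangle\rangle\phi$ is *simple* if $\phi$ is an LTL formula. Over a CGS, the coalition modality ranges over all behaviors of $\overline A$. The next section restricts these behaviors.

## 4 Concurrent Game Structures with Finite-State Agents

In this paper an ACGS is a pair $\mathcal M=(\mathcal G,\pi)$ with $\pi:Ag\to\{\mathtt R,\mathtt F\}$. Agents of type $\mathtt R$ may use any strategy, and agents of type $\mathtt F$ only finite-state ones. We write $A_{\mathtt R}$ and $A_{\mathtt F}$ for the agents of $A$ of each type.

**Semantics of ATL\*.** Following [Zhang et al., 2018], $\mathcal M,s\models\langle\langle A\rangle\rangle\phi$ iff there is a $\xi_A$ respecting $\pi$ such that $\mathtt{play}(s,\xi_A,\xi_{\overline A})$ satisfies $\phi$ for every $\xi_{\overline A}$ respecting $\pi$. One strategy must therefore work against finite-state opponents of all sizes.

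**Proposition 1.** *Finite-state opponents give a different semantics from both perfect-recall and memoryless opponents, even under perfect information.*

*Proof.* Two agents choose a bit in every step. The state is the last pair of bits, $q$ labels the equal pairs, and play starts at an unequal pair. Agent 1 has perfect recall.

If agent 2 has perfect recall, it can always choose the opposite bit, so $\langle\langle\{1\}\rangle\rangle\mathbf Fq$ fails. If it is finite-state, agent 1 enumerates all finite-state strategies and imitates the first one not yet refuted. Hence even $\langle\langle\{1\}\rangle\rangle\mathbf{FG}q$ holds.

Against a memoryless opponent, agent 1 errs at most once at each unequal state, so it forces $q$ within three steps. A finite-state opponent prevents this by splicing. ∎

In this example no memoryless strategy forces $\mathbf Fq$ against all memoryless opponents. So Proposition 2 of [Zhang et al., 2018] does not hold as stated. We do not use it.

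**Architectures.** An *architecture* is a triple $\mathfrak A=(Ag,\pi,\preceq)$, where $\preceq$ is a preorder on $Ag\cup\{0\}$ with $0\preceq i$ for all $i$. Here $0$ is a fictitious observer whose relation $\sim_0$ is the identity, and $i\preceq j$ means that $i$ is at least as well informed as $j$. Agent $i$ is *perfectly informed* if $i\preceq0$. A *chain* is a set of pairwise comparable agents.

An ACGS *conforms* to $\mathfrak A$ if it has these agents and types, and $i\preceq j$ implies ${\sim_i}\subseteq{\sim_j}$. The problem $\mathrm{MC}(\mathfrak A,A)$ asks, given a conforming $\mathcal M$, a state $s$ and an LTL formula $\phi$, whether $\mathcal M,s\models\langle\langle A\rangle\rangle\phi$.

A coalition $A$ is *admissible* if $A=Ag$ or one of the following holds.

- **(a)** $A_{\mathtt R}$ or $\overline A_{\mathtt F}$ is empty, and $A$ is a chain.
- **(b)** $A_{\mathtt R}$ and $\overline A_{\mathtt F}$ are both nonempty, and
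  - **(C1)** every agent of $A_{\mathtt R}$ is perfectly informed;
  - **(C2)** $A_{\mathtt F}$ and $\overline A_{\mathtt F}$ are chains;
  - **(C3)** $j\preceq i$ for all $j\in\overline A_{\mathtt F}$ and $i\in A_{\mathtt F}$.

## 5 Model-Checking Algorithms

We begin with the obstacles. Let $\chi$ be the formula $\mathbf{GF}\,end\wedge\mathbf{FG}\,\neg hit$.

**Theorem 1.** *Model-checking $\langle\langle A\rangle\rangle\phi$ is undecidable in each of the following settings. Types and relations that are not mentioned may be chosen arbitrarily.*

| | Coalition $A$ | Opponents $\overline A$ | $\phi$ |
|---|---|---|---|
| (i) | two agents with incomparable information | one agent | $\mathbf G\neg wrong$ |
| (ii) | one $\mathtt R$ agent | two $\mathtt F$ agents with incomparable information | $\mathbf F\,wrong$ |
| (iii) | one blind $\mathtt R$ agent | one perfectly informed $\mathtt F$ agent | $\chi$ |
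| (iv) | one $\mathtt R$ agent and one perfectly informed $\mathtt F$ agent | one blind $\mathtt F$ agent | $\neg\chi$ |
| (v) | one blind $\mathtt R$ agent | one blind $\mathtt F$ agent with two actions | $\chi$ |

The proof is in Appendix A. Setting (i) is essentially known [Dima and Tiplea, 2011; Vester, 2013].

In setting (v), strategies are infinite words, and the pairs of words whose play satisfies $\chi$ form an $\omega$-regular set. We obtain:

**Corollary 1.** *It is undecidable whether a sentence $\exists X_1\ldots\exists X_k\,\forall Y\,(Y\text{ is ultimately periodic}\to\psi)$, with $\psi$ a monadic second-order (MSO) formula, holds in $(\mathbb N,<)$.*

We now turn to admissible coalitions. We use these standard facts [Grädel et al., 2002]. Parity games are positionally determined. Regular sets of trees are effectively the MSO-definable ones, their emptiness is decidable, and every nonempty one contains a regular tree.

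We also use *narrowing* [Kupferman and Vardi, 2001]. A surjection $D\to D'$ lifts each $D'$-tree $t$ to a $D$-tree $t^\uparrow$. If $L$ is a regular set of $D$-trees, then $\{t\mid t^\uparrow\in L\}$ is effectively regular, with no increase in the number of states of an alternating automaton. The next two lemmas are the known consequences [Pnueli and Rosner, 1990; Kupferman and Vardi, 2001; Berwanger et al., 2018].

**Lemma 1.** *Let $D_0\to\cdots\to D_k$ be surjections and $L$ a regular set of tuples of $D_0$-trees. Call $(t_0,\ldots,t_k)$ a solution if each $t_j$ is a $D_j$-tree and $(t_0,t_1^\uparrow,\ldots,t_k^\uparrow)\in L$. The last components of solutions form an effectively regular set. If there is a solution, there is one consisting of regular trees.*

*Proof.* Project away $t_0$, narrow to $D_1$, and repeat. For the second claim, choose a regular $t_k$. The trees $t_{k-1}$ compatible with it form a nonempty regular set, so one of them is regular. Continue downwards. ∎

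In a *team game*, each player observes positions through an equivalence relation. In every step the players choose actions, and Nature chooses one of the successors that these actions allow. The team wins if Nature is stuck or the infinite play satisfies a parity condition.

**Lemma 2.** *Consider a finite team game whose relations are linearly ordered by inclusion, with $d$ distinct relations other than the identity. If the team can win, it can win with finite-state strategies. For $d=0$ the game is an ordinary parity game. For fixed $d\ge1$ it can be solved in $d$-EXPTIME.*

*Proof.* The first claim follows from Lemma 1. For the bound, an alternating automaton with one state per position reads the strategies of the imperfectly informed players. Its existential choices are those of the other players, and its universal choices are Nature's. Each of the $d-1$ projections costs one exponential, and so does the final emptiness test. ∎

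Fix $\mathcal M$ and a simple formula $\langle\langle A\rangle\rangle\phi$. Take the product of $\mathcal M$ with a deterministic parity automaton for $\phi$, which has $2^{2^{O(|\phi|)}}$ states and $2^{O(|\phi|)}$ priorities [Piterman, 2006]. Agents whose relation is the identity can compute the automaton's state with finite memory, so we let them see it. The other agents do not see it. All inclusions between relations are preserved.

Write $V$ for the states of the product and $\Delta$ for its transition function. We say that $A$ *wins from* $v$ if it can enforce the parity condition from $v$, with all agents respecting $\pi$. It suffices to compute the set $W$ of these states.

### 5.1 Model-Checking the Classical Cases

**Lemma 3.** *$W$ is computable if $A=Ag$ or $A$ satisfies (a).*

*Proof.* If $A=Ag$, the coalition wins iff some lasso satisfies the parity condition, since every agent can replay a lasso.

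In case (a), regard $A$ as a team and $\overline A$ as Nature. If the team wins, it wins with finite-state strategies by Lemma 2, so $A$ wins. Conversely, suppose that $\xi_A$ respects $\pi$ and loses some play against Nature. If $\overline A_{\mathtt F}=\emptyset$, the opponents can replay that play. If $A_{\mathtt R}=\emptyset$, there is a losing lasso in the product of $V$ with the memory of $\xi_A$, and the opponents can replay it. ∎

### 5.2 Model-Checking Perfect-Recall Coalitions

Suppose that all members of $A$ have type $\mathtt R$ and the identity relation. For $X\subseteq V$, call $a\in Ac_A$ *$X$-safe* at $v$ if the next state lies in $X$ whatever the opponents do.

Define a team game $H_X$ on $V$. The team consists of the agents of $\overline A_{\mathtt F}$, with their own relations, and of a player $0$ with the identity relation. Player $0$ acts for $\overline A_{\mathtt R}$, and its actions are the functions $g:Ac_A\to Ac_{\overline A_{\mathtt R}}$. If $\overline A_{\mathtt F}$ plays $b$ and player $0$ plays $g$ at $v$, then Nature chooses an $X$-safe action $a$, and the game moves to $\Delta(v,a,b,g(a))$. The team wins if Nature is stuck or the coalition's parity condition fails. Put

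$$\Phi(X)=\{v\in X\mid\text{the team has no finite-state winning strategy from }v\text{ in }H_X\}.$$

Enlarging $X$ only gives Nature more choices, so $\Phi$ is monotone. The following characterization needs no assumption on the opponents' information.

**Lemma 4.** *$W$ is the greatest set $X$ with $X\subseteq\Phi(X)$.*

*Proof.* We first show $W\subseteq\Phi(W)$. Let $\sigma$ win from $v$, and let $h$ be a history produced by $\sigma$ and arbitrary actions of the opponents. The opponents can splice these actions with any strategies of their types. The parity condition ignores prefixes, so $\sigma/h$ wins from the last state of $h$. Hence $\sigma$ plays only $W$-safe actions along such histories.

Suppose the team had a finite-state winning strategy from $v$ in $H_W$, with component $\tau$ for $\overline A_{\mathtt F}$. Let Nature follow $\sigma$. It is never stuck, so the play violates the parity condition. But this play is the outcome of $\sigma$ when $\overline A_{\mathtt F}$ uses $\tau$ and $\overline A_{\mathtt R}$ replays the actions supplied by player $0$. This is a contradiction.

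Now let $X\subseteq\Phi(X)$. Every state of $X$ then has an $X$-safe action. Fix $v\in X$ and a finite-state collective strategy $\tau$ of $\overline A_{\mathtt F}$. Consider the parity game on the product of $X$ with the memory of $\tau$, in which $A$ chooses an $X$-safe action and $\overline A_{\mathtt R}$ responds. If $\overline A_{\mathtt R}$ won from $v$, player $0$ could implement a positional winning strategy by tracking the memory of $\tau$. Together with $\tau$, this would contradict $v\in\Phi(X)$. By determinacy, $A$ has an $X$-safe strategy $\sigma_{v,\tau}$ that wins from $v$ against $\tau$ and all actions of $\overline A_{\mathtt R}$.

Enumerate the finite-state collective strategies of $\overline A_{\mathtt F}$ as $\tau_1,\tau_2,\ldots$. Say that $\tau_k$ *explains* a history if that history results from the actions $A$ has played, from $\tau_k$, and from some actions of $\overline A_{\mathtt R}$. Starting in $X$, the coalition maintains the least $k$ such that $\tau_k$ explains the current history $h$. At the start, and whenever $k$ changes, it begins to follow $\sigma_{v,\tau_k/h}$, where $v$ is the current state.

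All its actions are $X$-safe, so the play stays in $X$. If the opponents use $\tau_m$, then $k$ never decreases and never exceeds $m$. After the last change, the play is an outcome of some $\sigma_{v,\tau_k/h}$ against $\tau_k/h$, so it satisfies the parity condition. Thus $X\subseteq W$. ∎

Iterating $\Phi$ from $V$ reaches $W$ within $|V|$ steps. Each $H_X$ has size at most doubly exponential in $|\mathcal M|+|\phi|$, and has exponentially many priorities. Lemma 2 gives:

**Lemma 5.** *Let $A$ satisfy (b) with $A_{\mathtt F}=\emptyset$. If the agents of $\overline A_{\mathtt F}$ have at most $d$ distinct relations other than the identity, then $W$ can be computed in $(d+2)$-EXPTIME.*

### 5.3 Model-Checking Mixed Coalitions

Now let $A$ satisfy (b) with $A_{\mathtt F}\ne\emptyset$. We must find finite-state strategies for $A_{\mathtt F}$, with no given bound on their size, under which $A_{\mathtt R}$ wins. We search for them together with a certificate of the kind provided by Lemma 4.

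Let $D$ be the set of observations of a best informed agent of $A_{\mathtt F}$, and write $[v]\in D$ for the class of $v$. A *plan* is a tree $t=(\alpha,X):D^*\to Ac_{A_{\mathtt F}}\times2^V$. It defines a team game $H_t$ on positions $(v,o)\in V\times D^*$. This is the game of Section 5.2 with Nature acting for $A_{\mathtt R}$, and with three changes.

- The agents of $A_{\mathtt F}$ play $\alpha(o)$.
- A move to $v'$ appends $[v']$ to $o$. The team's observations concern only the first component.
- An action of $A_{\mathtt R}$ is safe if every possible next state $v'$ lies in $X(o[v'])$.

The plan is *closed* if the team has no winning strategy, finite-state or not, from any $(v,o)$ with $v\in X(o)$. It is *uniform* if each agent's component of $\alpha$ is the lift of a strategy of that agent.

**Lemma 6.** *$A$ wins from $v_0$ iff some regular, uniform and closed plan has $v_0\in X(\varepsilon)$. This is decidable.*

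*Proof.* Let $\mathcal N$ be a finite Moore machine over $D$ that outputs actions of $A_{\mathtt F}$. Let $Q$ be its set of states, all reachable, and $q(o)$ its state after reading $o$. Running $\mathcal N$ along the play gives a structure on $V\times Q$ without the agents $A_{\mathtt F}$. The agents of $A_{\mathtt R}$ can compute the second component, so Lemma 4 applies to this structure.

For $Y\subseteq V\times Q$, let $t_Y$ be the plan with the actions of $\mathcal N$ and with $X(o)=\{v\mid(v,q(o))\in Y\}$. The game $H_{t_Y}$ from $(v,o)$ is an unfolding of $H_Y$ from $(v,q(o))$. By Lemma 2, $t_Y$ is closed iff $Y\subseteq\Phi(Y)$.

If $A$ wins, let $\mathcal N$ implement the strategies of $A_{\mathtt F}$, and let $Y$ be the winning region of $A_{\mathtt R}$. Then $t_Y$ is as required. Conversely, a regular plan equals $t_Y$ for a machine $\mathcal N$ computing it and a suitable $Y$. If it is closed and $v_0\in X(\varepsilon)$, then $A_{\mathtt R}$ wins from $(v_0,q(\varepsilon))$. If it is also uniform, each agent of $A_{\mathtt F}$ can compute its own action by running $\mathcal N$ on fixed representatives of its observations. This proves the equivalence.

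For $v\in V$, let $L_v$ be the set of plans $t$ such that the team wins $H_t$ from $(v,\varepsilon)$. Lift $t$ and the team's strategies to $V$-trees. That these strategies win is then an MSO property: every infinite branch that Nature can produce violates the parity condition. By (C2) and (C3), there are surjections from $V$, through the observation sets of $\overline A_{\mathtt F}$, to $D$. So $L_v$ is effectively regular by Lemma 1.

A plan is closed iff, for every node $o$ and every $v\in X(o)$, the subtree at $o$ is outside $L_v$. This is again an MSO property. Apply Lemma 1 once more, now to the chain $A_{\mathtt F}$. It decides whether a uniform closed plan with $v_0\in X(\varepsilon)$ exists, and shows that a regular one exists whenever any does. ∎

### 5.4 The Overall Algorithm

Given an ATL\* formula whose coalitions are all admissible, evaluate an innermost coalition subformula by Lemma 3, 5 or 6. Replace it by a fresh proposition and repeat. Relabeling does not change the architecture. Together with Theorem 1, this yields the classification.

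**Theorem 2.** *For every architecture $\mathfrak A$ and coalition $A$, the problem $\mathrm{MC}(\mathfrak A,A)$ is decidable iff $A$ is admissible. Over conforming structures, model-checking is decidable for all ATL\* formulae whose coalitions are admissible.*

*Proof.* It remains to treat an inadmissible $A$. We embed a setting of Theorem 1 in $\mathfrak A$.

Suppose that the setting prescribes relations for a set $J$ of agents, consistently with $\preceq$ on $J\cup\{0\}$. Give every other agent $i$ the relation $\bigcap\{{\sim_j}\mid j\in J\cup\{0\},\ i\preceq j\}$, where the empty intersection is $S\times S$. The same formula returns $\sim_i$ for $i\in J\cup\{0\}$, so the structure conforms. Agents without a role get a single action.

If $A$ is not a chain, use (i). Otherwise $A_{\mathtt R}$ and $\overline A_{\mathtt F}$ are nonempty, and one of the following cases occurs.

- (C1) fails for some $r\in A_{\mathtt R}$. Take $f\in\overline A_{\mathtt F}$. If $r\preceq f$, then neither agent is perfectly informed, and (v) applies. If $r\not\preceq f$, then (iii) applies.
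- $\overline A_{\mathtt F}$ is not a chain. Then (ii) applies.
- $j\not\preceq i$ for some $j\in\overline A_{\mathtt F}$ and $i\in A_{\mathtt F}$. Then $j\not\preceq0$, so we may make $j$ blind and give $i$ the identity relation. Hence (iv) applies. ∎

**Corollary 2.** *Over an architecture in which both memory types occur, model-checking the whole of ATL\* is decidable iff all $\mathtt R$ agents are perfectly informed and all $\mathtt F$ agents are equally informed.*

*Proof.* These conditions make every coalition admissible. For the converse, apply (C1) to $\{r\}$ and (C3) to $\{r,f\}$, where $r$ has type $\mathtt R$ and $f$ has type $\mathtt F$. ∎

Lemma 5 is optimal, as Appendix B shows.

**Theorem 3.** *Let $A$ satisfy (b) with $A_{\mathtt F}=\emptyset$. Let $d$ be the number of $\preceq$-equivalence classes of agents in $\overline A_{\mathtt F}$ that are not perfectly informed. Then $\mathrm{MC}(\mathfrak A,A)$ is $(d+2)$-EXPTIME-complete.*

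## 6 Related Work

[Zhang et al., 2018] introduced agent-specific strategy types, with memoryless and perfect-recall agents. [Vester, 2013] studied finite-memory coalitions against unrestricted opponents. [Najib, 2026] observed, for mean-payoff goals, that a finite-memory coalition gains nothing when its opponents have finite memory too. Lemma 3 uses the same observation.

Hierarchical information goes back to [Peterson and Reif, 1979; Pnueli and Rosner, 1990]. [Finkbeiner and Schewe, 2005] classified distributed synthesis by architecture, and [Berthon et al., 2017] applied hierarchy to ATL\*. Their opponents are unrestricted, which corresponds to case (a).

Opponents with a *given* memory bound were studied in [Kupferman et al., 2011; Raju et al., 2020], and opponents drawn from a given finite list in [Asta and Avni, 2026]. There the opponent has finitely many possible strategies. [Gilboa and Samet, 1989] considered an unbounded player facing finite automata in repeated games. Lemma 4 combines identification by enumeration [Gold, 1967] with the restriction to safe actions used for almost-sure reachability [de Alfaro et al., 2007].

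[Bojańczyk et al., 2020] proved MSO undecidable when quantifiers over ultimately periodic sets may be nested freely, by way of the logic MSO+U. Corollary 1 needs one such quantifier, and its proof does not use MSO+U. The betting game of Appendix A recalls the token games of [Hazard et al., 2024], whose tokens all see the whole input. Lemma 7 uses a pumping device like the one in [Barceló et al., 2023]. The counters in Appendix B follow [Peterson and Reif, 1979] and [Vardi and Stockmeyer, 1985].

## 7 Conclusion and Future Work

We classified the decidability of ATL\* model-checking for all architectures of perfect-recall and finite-state agents. We also determined its complexity for perfect-recall coalitions in case (b).

Several questions are not settled here. Settings (iii) and (iv) use states that conceal part of an action, so the frontier may differ when states record all actions. Settings (iii)–(v) use goals outside vanilla ATL. We have not determined the exact complexity for mixed coalitions, nor treated architectures that also contain memoryless agents.

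## A Proof of Theorem 1

### A.1 Regular Invariants

A *system* consists of regular sets $Init,Bad\subseteq\Gamma^*$ and a relation $\to$ between words of equal length, given by a finite automaton over $\Gamma^2$. An *invariant* is a set that contains $Init$, is closed under $\to$, and is disjoint from $Bad$.

**Lemma 7.** *It is undecidable whether a system has an invariant. It is also undecidable whether it has a regular invariant.*

*Proof.* Take a deterministic two-counter machine; its halting from zero counters is undecidable [Minsky, 1967]. Consider words $\ell\#u_1\#u_2\#u_3\#u_4$, where $\ell$ is a label and each $u_i\in1^*0^*$ is a padded unary number. The set $Init$ has the initial label and all numbers zero. There are three kinds of steps, all preserving the length of each field:

- execute instruction $\ell$ on the first two numbers and increment the last two, if the padding allows it;
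- replace $\ell$ by a new label $\downarrow$;
- under the label $\downarrow$, decrement the last two numbers if both are positive.

If $Bad$ consists of the words with the halting label, an invariant exists iff the machine does not halt.

For the second claim, let $Bad$ consist of the words with label $\downarrow$, third number zero and fourth number positive. If the machine halts, only finitely many tuples of a label and four numbers are reachable, even with unlimited padding. In each of them the last two numbers are equal. All paddings of these tuples form a regular invariant.

If the machine does not halt, then for every $n$ an invariant contains a word ${\downarrow}\#u_1\#u_2\#1^n\#1^n$. If the invariant is regular and $n$ is large, we can pump the last field to $1^{n+p}$ with $p>0$. The resulting word reaches $Bad$, a contradiction. ∎

Fix a system for Sections A.2 and A.3.

### A.2 Settings (i) and (ii)

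A *questioner* repeatedly writes a pair $(x_0,x_1)$ of equally long words, one letter of $\Gamma^2$ per step, followed by a question mark. *Witness* $b\in\{0,1\}$ observes only the letters of $x_b$ and the question marks. Each witness plays yes or no in every step, and its action counts when a question mark is written. The answers must obey four rules.

- If $x_0=x_1$, the answers agree.
- If $x_0\to x_1$ and witness 0 says yes, so does witness 1.
- If $x_0\in Init$, witness 0 says yes.
- If $x_0\in Bad$, witness 0 says no.

The state runs finite automata for the four conditions on words. A violation leads to a sink labeled $wrong$.

An invariant gives the witnesses strategies that never fail, and these are finite-state if the invariant is regular. Conversely, given strategies, let $I_b$ be the set of words to which witness $b$ would say yes in the first question. All first questions are answered correctly iff $I_0=I_1$ and this set is an invariant. It is regular if either witness is finite-state.

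For (i), the witnesses form the coalition. Any questioner can pose any first question. So the coalition wins iff an invariant exists, when both witnesses have type $\mathtt R$, and iff a regular invariant exists otherwise.

For (ii), the questioner forms the coalition. It loses if a regular invariant exists. Otherwise, enumerate the pairs of finite-state strategies of the witnesses. If the $n$-th pair survives the first $n-1$ questions, its residual is finite-state and fails some question; make this the $n$-th question. If it has already failed, choose any question. Replaying this sequence defeats every pair and needs no observations. ∎

### A.3 Settings (iii) and (iv)

A *block* is a pair $(x_0,x_1)$ of equally long words, written over $\Gamma^2$, followed by one letter $(e_0,e_1)$ of *verdicts* from $\{\mathit{assumed},\mathit{derived}\}$. There are three kinds of blocks.

- *Axiom:* $x_0=x_1\in Init$, and both words are derived.
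- *Step:* $x_b\to x_{1-b}$ for some $b$, with $x_b$ assumed and $x_{1-b}$ derived.
- *Final:* $x_0=x_1\in Bad$, with one word assumed and the other derived.

A *round* is a sequence of axiom and step blocks, followed by a final block and an end marker $\dashv$. The rounds form a regular language. *View* $b$ keeps the $b$-th component of each letter, and keeps $\dashv$.

A *bettor* is a finite Moore machine that reads one view and says, before each letter, whether it bets. A bet counts if that letter is a verdict and no earlier bet in the round has counted. The bettor is then *spent*. It scores a *hit* if the verdict is *assumed*.

**Lemma 8.**

1. *If there is a regular invariant, some bettor scores a hit on at least one view of every round.*
2. *If there is none, then for every finite set of bettors there is a round on which none of them scores a hit on either view.*

*Proof.* (1) Let $I$ be a regular invariant. The bettor bets iff the word read so far in the current block is outside $I$. Consider the first block with a word outside $I$; it exists because of the final block. It is not an axiom. Since $I$ is closed under $\to$, its assumed word is outside $I$. On the view of that word, the bettor is not yet spent, and it hits.

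(2) Write $x\approx y$ if $x$ and $y$ induce the same state transformation in each of the bettors. This equivalence has finitely many classes, all regular. The least union of classes that contains $Init$ and is closed under $\to$ is therefore regular, so it meets $Bad$. Hence there are words

$$z_0\approx y_0\to z_1\approx y_1\to\cdots\to z_m\approx y_m,\qquad z_0\in Init,\quad y_m\in Bad .$$

Run a copy of each bettor on each view, and build the round block by block. Call $j$ *hot* if some unspent copy on view $j\bmod2$ would bet after reading $z_j$ next. Equivalently, it would bet after reading $y_j$ next.

While some index is hot, take the least one, $j$. If $j=0$, write the axiom for $z_0$. If $j>0$, write the step that assumes $y_{j-1}$ on view $(j-1)\bmod2$ and derives $z_j$ on the other view. There is no hit, because $j-1$ is not hot. In both cases at least one copy becomes spent, so the process stops. Then write the final block that assumes $y_m$ on view $m\bmod2$, followed by $\dashv$. ∎

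**The structure.** There are three roles: *writing* letters, *betting*, and *selecting* a mode from $\{0,1,*\}$. The written word is cut into *segments* after each $\dashv$. The first segment is played in mode $*$. Each later one is played in the mode selected when the preceding $\dashv$ was written.

- In mode $*$, the state runs an automaton for the language of rounds. A completed segment that is not a round leads to a sink where no proposition holds.
- In mode $b\in\{0,1\}$, the state records only $b$, view $b$ of the last letter, whether the bettor is spent, and whether it has just scored a hit. The last flag is the proposition $hit$.

The proposition $end$ holds after each $\dashv$, except in the sink.

Within a segment of mode $b$, the states depend only on view $b$ and on the bets. So a finite-state betting strategy acts there as a bettor, even though it sees the whole state. It gives rise to finitely many bettors, one for each mode and each memory state at the start of the segment.

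**Setting (iii).** The blind coalition agent writes, and the opponent bets and selects.

Suppose there is no regular invariant. Enumerate the opponent's strategies. As its $n$-th segment, the writer plays a round that Lemma 8(2) provides for the bettors of the first $n$ strategies. Every opponent scores finitely many hits, so $\chi$ holds.

Suppose there is a regular invariant. To satisfy $\chi$ against the opponent that always selects $*$, the writer must play an infinite sequence of rounds. For some $b$, the bettor of Lemma 8(1) hits on view $b$ of infinitely many of them. The opponent that uses this bettor and always selects $b$ violates $\chi$.

**Setting (iv).** The blind opponent writes, the coalition's $\mathtt F$ agent bets, and its $\mathtt R$ agent selects.

Suppose there is no regular invariant, and fix a betting strategy. The writer repeats forever a round that Lemma 8(2) provides for its bettors. Then $\chi$ holds whatever modes are selected.

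Suppose there is a regular invariant. The coalition uses the bettor of Lemma 8(1). It cycles through the three modes, selecting each during longer and longer time intervals. The written word is ultimately periodic. If it has finitely many $\dashv$, or the sink is reached, then $\chi$ fails. Otherwise some segment recurs with bounded gaps, so it is played infinitely often in every mode. It is a round, since it passes mode $*$. Hence there are infinitely many hits, and $\chi$ fails again.

Both settings are thus undecidable by Lemma 7. ∎

### A.4 Setting (v)

Encode the counters of a two-counter machine by the number $2^{c_1}3^{c_2}$ [Minsky, 1967]. Its instructions become a table $(\ell,i)\mapsto(\ell',a,b)$ with $0\le i<6$ and $a,b\in\mathbb N$, which sends the configuration $(\ell,6q+i)$ to $(\ell',aq+b)$. It is undecidable whether the run from $(\ell_0,1)$ reaches the halting label. We assume that $\ell_0$ is not halting.

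**Registers.** There are five registers $x,y,z,u,o$, each holding one bit. A letter of the coalition agent *checks* one set of registers and then *writes* another. The opponent plays a bit $c_t$ at time $t$. A *hit* occurs if a checked register holds a bit different from $c_t$. Written registers receive $c_t$.

The *value* of a register is the time at which it was last written. A word is *$m$-sound* if every register checked at a time $t$ has value congruent to $t$ modulo $m$. We use two macros, each beginning with arbitrarily many idle letters.

- The assignment $r\leftarrow r'+e$, for a constant $e\ge0$, checks $r'$ and writes $r$ exactly $e$ steps later.
- The test $r=r'$ checks both registers at once.

In an $m$-sound word, the macros have their usual meaning on values modulo $m$. Conversely, by waiting suitably, one can execute $m$-soundly every assignment and every test that is true modulo $m$.

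**Rounds.** The machine's number is represented by $x-z$. A *step* for the entry $(\ell,i)\mapsto(\ell',a,b)$ is a word of the form

$$y\leftarrow x+0;\ \ z\leftarrow z+i;\ \ (z\leftarrow z+6;\ y\leftarrow y+a)^*;\ \ z=x;\ \ x\leftarrow y+b;\ \ u\leftarrow u+1 .$$

Suppose that the step is $m$-sound and has $q$ iterations. Then $x-z\equiv6q+i$ before it and $x-z\equiv aq+b$ after it, modulo $m$.

A *round* first writes all registers. It then performs one or more steps whose labels follow one another from $\ell_0$ and never reach the halting label. It ends with the test $u=o$ and a marker $\dashv$. The rounds form a regular language.

**Lemma 9.** *If the machine does not halt, there is an $m$-sound round for every $m\ge1$. If it halts after $T$ steps, there is no $6^T$-sound round.*

*Proof.* In the first case, simulate exactly $m$ steps of the run.

In the second case, let $(\ell_j,n_j)_{j\le T}$ be the run, and suppose a round is $6^T$-sound. By the last test, its number of steps is a positive multiple of $6^T$, hence at least $T$. We claim that after $j\le T$ steps the label is $\ell_j$ and $x-z\equiv n_j\pmod{6^{T-j}}$. To make this true for $j=0$, we include the assignment $x\leftarrow x+1$ in every round, right after the initial write.

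Suppose the claim holds for some $j<T$, and the next step uses the residue $i$ and $q$ iterations. Then $6q+i\equiv n_j\pmod{6^{T-j}}$. So $i=n_j\bmod6$ and $q\equiv\lfloor n_j/6\rfloor\pmod{6^{T-j-1}}$. The step thus uses the correct entry, and $aq+b\equiv n_{j+1}\pmod{6^{T-j-1}}$. For $j=T$, the round reaches the halting label, a contradiction. ∎

The state of the structure stores the five bits, the flag $hit$, and the state of an automaton for rounds. The proposition $end$ marks each completed round, and a malformed round leads to a sink without $end$. Both agents are blind.

If the machine does not halt, the coalition plays an $n!$-sound round as its $n$-th round. The opponent's bits have some period $p$ from some time on. No later round with $n\ge p$ has a hit, so $\chi$ holds.

If the machine halts after $T$ steps, put $m=6^T$. To satisfy $\mathbf{GF}\,end$, the coalition must play infinitely many rounds. Each contains a check at a time that is not congruent to the register's value modulo $m$. Some residue $\rho$ occurs infinitely often among these times. The opponent that plays $1$ exactly at the times congruent to $\rho$ scores infinitely many hits. ∎

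## B Proof of Theorem 3

The upper bound is Lemma 5. For $d=0$, turn-based two-player games with LTL goals are 2EXPTIME-hard [Alur et al., 2002], and their winner always has a finite-state winning strategy.

Let $d\ge1$. We use one coalition agent, the *learner*, and finite-state opponents $1,\ldots,d$ with ${\sim_1}\subseteq\cdots\subseteq{\sim_d}$. They embed in $\mathfrak A$ as in Theorem 2.

By [Chandra et al., 1981], it suffices to reduce from rejection by an alternating Turing machine whose space is $(d+1)$-fold exponential in $n$, where $n$ is polynomial in the input length. We assume that every configuration has two successors, that the initial one is existential, and that the machine accepts iff the existential player can avoid rejecting states forever. Put

$$N_0=(n+1)\,2^n\,2^{2^n},\qquad N_j=1+N_{j-1}2^{N_{j-1}} .$$

A configuration fits in $N_{d-1}$ cells.

**Phases.** The learner plays a *choice bit* in every step. It may *restart* at any time, which begins a new phase. Within a phase it may start each of the timers $d-1,\ldots,0$ once, in this order and in different steps. Timer $j$ is *accurate* if it rings exactly $N_j$ steps after its start.

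Opponent $d$ writes one letter per step from the beginning of the phase. Opponent $j<d$ does so from the step after timer $j$ is started. Opponent $j$ observes only the choice bits, the restarts, and which of the timers $j,\ldots,d-1$ have been started.

**The opponents' words.** A letter has an upper symbol, a lower symbol and possibly a mark. Each mark begins a block. The following *local rules* are checked by finite automata in the state.

- The first letter is marked.
- For $j<d$, the first upper track is zero, and each lower track is its upper track plus one. Numbers are written in binary with the least significant bit first, and overflow is ignored. This is checked letter by letter.
- For $j=d$, the first upper track is the initial configuration, and each lower track is a successor of its upper track. At a universal configuration, it is the successor named by the choice bit played just before the block. No rejecting state occurs.

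The *global rule* for opponent $j$ says that marks occur exactly every $N_{j-1}$ letters, and that each upper symbol after the first block repeats the lower symbol $N_{j-1}$ letters earlier.

For $1\le j<d$, timer $j$ rings at the first mark that follows a block whose upper track is all ones. It is accurate as long as opponent $j$ obeys the rules.

**Faults.** When timer $j-1$ is started, the state stores the letter that opponent $j$ writes in that step. A *fault* occurs in any of these cases:

- the stored letter is marked, and opponent $j$ writes another mark strictly before the ring;
- at the ring, the letter of opponent $j$ differs from the stored one in its mark, or its upper symbol differs from the stored lower symbol;
- a local rule is violated.

If timer $0$ is accurate and all opponents obey the rules, there is no fault.

**Lemma 10.** *Fix the opponents' strategies at the start of a phase, and let timer $0$ be accurate. Suppose that, for some behavior of the learner, opponent $j$ first breaks a rule in step $t$. Then the learner can cause a fault by step $t$, changing only its use of the timers below $j$.*

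*Proof.* We use induction on $j$. A broken local rule is a fault. For the global rule, start timer $j-1$ in step $t-N_{j-1}$. If opponent $j$ was not yet writing then, the offence is a premature mark, and we start the timer at its first letter instead. Start no lower timer.

Opponent $j$ sees no change, so it writes the same word. If timer $j-1$ is accurate up to step $t$, a fault occurs by that step. Otherwise $j>1$, opponent $j-1$ has broken a rule by step $t$, and the induction hypothesis applies. ∎

**Timer 0.** The learner runs this timer itself. From the step after its start, it writes *cells*, each consisting of $n$ address bits followed by one letter with an upper and a lower bit. The *format rules* are these.

- Addresses count cyclically from zero, and each pass through the $2^n$ addresses is a block.
- The first upper track is zero, and each lower track is its upper track plus one.
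- The learner rings, and stops writing, exactly at the end of the first block whose upper track is all ones.

The *copy rule for address* $\beta$ says that the upper bit of each cell with address $\beta$ equals the lower bit of the previous such cell, if there is one. If the format rules and all copy rules hold, timer $0$ is accurate.

States display the learner's last letter, its position in the cell and the carry bits. The format rules compare only positions at distance at most $n+1$. They are therefore expressed by an LTL formula $\mathit{format}$ of polynomial size, which allows a word to be cut short by a restart or a fault.

After a fault, opponent 1 writes an $n$-bit address, the *appeal*, and the play moves to a sink. Let $app$ mark the first appeal bit and $one$ the address bits equal to 1. Let $cell$ hold at the start of a complete cell, $stop$ when the learner does not write, and $up_b,low_b$ at upper and lower bits equal to $b$. The copy rule for the appealed address is expressed by

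$$same\triangleq cell\wedge\bigwedge_{i<n}\bigl(\mathbf X^ione\leftrightarrow\mathbf F(app\wedge\mathbf X^ione)\bigr),$$

$$copy\triangleq\bigwedge_{b\in\{0,1\}}\mathbf G\Bigl(same\wedge\mathbf X^nlow_b\to\mathbf X\neg\bigl((\neg same\wedge\neg stop)\,\mathbf U\,(same\wedge\mathbf X^nup_{1-b})\bigr)\Bigr).$$

The learner's goal is $\mathbf F\,app\wedge\mathit{format}\wedge copy$. For fixed $d$, the structure and the formula have polynomial size.

**Correctness.** Suppose the machine rejects. The learner always runs timer $0$ correctly, so $\mathit{format}$ and $copy$ hold. It devotes its $m$-th phase to the $m$-th finite-state collective strategy of the opponents, unless that strategy would already have faulted. Against its residual, choice bits that follow the universal player's winning strategy make opponent $d$ break a rule. Lemma 10 then gives a finite behavior that causes a fault. The learner plays this behavior and restarts. Every collective strategy of the opponents eventually faults, so the learner wins.

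Suppose the machine accepts. The opponents obey all rules and follow a positional winning strategy of the existential player, which takes finite memory. Fix any strategy of the learner. If no fault occurs, the goal fails. If one occurs, timer $0$ was inaccurate, so the learner has broken a format rule or the copy rule for some address $\beta$. By splicing, the opponents can repeat their actions up to the fault and then appeal $\beta$. The goal fails on that play. ∎
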